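# Approximately identifying a population of additive value functions on many criteria from anonymous preference information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anonymous survey reveals how the answers to each question are distributed, but not how they are linked. We ask what this says about a possibly infinite population of additive decision-makers on $n$ criteria. Exact identification already fails for four decision-makers. We show that the loss vanishes when there are many criteria of small weight, and we find its order.

Suppose that all marginal slopes are within a constant factor of $1/n$, and that exact shares are known for all pairwise comparisons. The joint distribution of the values of $K$ alternatives is then determined up to a worst-case Wasserstein distance $\Theta(n^{-2/3})$ for fixed $K\ge3$, and $\Theta(\sqrt{\log K/n})$ for $n^2\le K\le 2^n$. With a linear price, the marginals may be any nondecreasing functions with ranges at most $w_i$. For fixed $K\geq 3$, matching queries that vary $r$ criteria then leave an error $\Theta(\|w\|_3+\|w\|_1/r)$. In that model we also find the minimax error when the sample is large enough and a small enough fraction of it is corrupted.

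## 1 Introduction

In the additive value model, a decision-maker (DM) evaluates an alternative $x=(x_1,\dots,x_n)$ by $u(x)=\sum_i u_i(x_i)$. Auriau, Belahcène, Malherbe, Mousseau and Pirlot [1] introduced the problem of eliciting such functions from matching queries whose answers are anonymous. Their procedure treats two DMs with piecewise linear marginals. They ask about more DMs and general monotone marginals, and they point to adversarial noise and statistical learning as further directions.

Their motivation is a supermarket choosing its products, where every customer may have her own value function. In that generality exact identification is impossible (Example 2). The supermarket, however, needs less.

**Example 1.** A supermarket composes baskets from $n$ families of goods, choosing a quality level in each family. It considers a menu of $K$ baskets. At any prices, sales and customer surplus depend only on the joint distribution of the $K$ values of a random customer. An anonymous survey never observes this distribution, because each answer concerns only two baskets.

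We determine how well this joint distribution is identified, with no assumption on the number of DMs or on the dependence between their marginals. We consider two models, defined fully in Section 3.

- In the *ordinal model*, values are normalized to $[0,1]$ and all marginal slopes lie between $1/(\Lambda n)$ and $\Lambda/n$. For any two alternatives, we know the exact share of DMs preferring each.
- In the *priced model*, $u_i$ is any nondecreasing function with range at most $w_i$, and price enters linearly. For two alternatives differing on at most $r$ criteria, we know the distribution of the price difference that makes a DM indifferent.

The *ambiguity* is the largest Wasserstein distance between the value distributions, on a menu of size $K$, of two populations that give the same information. We write it $A_{\rm ord}(n,K)$ or $A_{\rm pr}(w,K,r)$.

**Theorem 1.** *In the ordinal model, let $\Lambda\ge2$ and $K\ge3$.*

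*(a) We have $\frac1{360}\,n^{-2/3}\le A_{\rm ord}(n,K)\le C_{K,\Lambda}\,n^{-2/3}$.*

*(b) We have $A_{\rm ord}(n,K)\le3\Lambda\sqrt{\log(2K)/n}$. If $n^2\le K\le2^n$, then also $A_{\rm ord}(n,K)\ge c\sqrt{\log K/n}$, for an absolute constant $c>0$.*

In particular, the ambiguity tends to zero if and only if $\log K=o(n)$. With a price, we can treat every vector of weights and every query size.

**Theorem 2.** *In the priced model, for all $w$, all $K\ge3$ and all $1\le r\le n$,*
$$\frac1{1100}\Big(\|w\|_3+\frac{\|w\|_1}r\Big)\le A_{\rm pr}(w,K,r)\le72K^{3/2}\Big(\|w\|_3+\frac{\|w\|_1}r\Big).$$

**Theorem 3.** *In the priced model with $r=n$ and $K\ge3$, let $M$ independent random DMs answer one query each. Let an adversary replace each answer with probability $\delta$, and put $N=\min(M,1/\delta)$. There is a constant $C_K$ such that, if $N\ge(2n)^{C_K}$, the minimax expected Wasserstein error on the worst menu of size $K$ is*
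$$\|w\|_3+\frac{\|w\|_2}{\sqrt{\log N}},$$
*up to factors depending only on $K$.*

The exponent $3$ has a simple origin. A query touches two levels of each criterion. In the priced model this reveals all moments of degree at most two in each criterion, so each criterion hides only a third-order term. These terms add up to $\sum_i w_i^3$, and $\|w\|_3=n^{-2/3}$ when $w_i=1/n$. The main work is to show that an adversary can align the hidden terms, and that signs alone achieve the same accuracy.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 builds three patterns of queries, and Section 5 chains them across criteria. Section 6 proves the upper bounds and Section 7 the lower bounds.

## 2 Background and Related Work

The foundations of the additive model are in [11], and its piecewise linear version underlies the UTA method [10]. Several UTA models are learned from heterogeneous preferences in [2]. We take anonymous matching queries from [1], together with the view of elicitation as a game between an Eliciter and an Adversary.

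For *linear* utilities, identifying a population from binary choices rests on the Cramér–Wold theorem [6]; see Ichimura and Thompson [9]. Ge, Halpern, Kehne and Vorobeychik [8] determine what one or two comparisons per voter reveal, assuming that every direction of the feature space can be queried. That assumption fails for nonlinear marginals, since an alternative has only one level on each criterion. Fox and Gandhi [7] identify mixtures of nonlinear utilities under a separation condition on the types. For mixtures of $m$ unrestricted rankings, Mao and Wu [13] show that groups of $\lfloor\log_2m\rfloor+1$ linked comparisons are necessary and sufficient. We use neither separation nor linked answers.

The closest quantitative results concern a population of coins, each tossed $t$ times. The distribution of the biases of $M$ coins can be learned to Wasserstein error $1/t$ or $1/\sqrt{t\log M}$, depending on the regime (Tian, Kong and Valiant [16]; Vinayak, Kong, Valiant and Kakade [17]). Our terms $\|w\|_1/r$ and $\|w\|_2/\sqrt{\log N}$ are counterparts of these rates. We also follow these authors in approximating Lipschitz functions by estimable ones. The term $\|w\|_3$ has no counterpart in their setting.

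Three further ideas are borrowed. The pattern of Section 4.3 is a multidimensional variant of the Lax–Wendroff difference scheme [12], for which the exponent $2/3$ is familiar [4]. Analytic continuation was used for population recovery in [14]. The two-point argument for contaminated data is standard [5].

## 3 Problem setting

Alternatives lie in $[0,1]^n$. A DM is a function $u(x)=\sum_iu_i(x_i)$, with each $u_i$ nondecreasing and $u_i(0)=0$. A *population* is the law of a random DM. A *query* is a pair $(x,y)$, and its *width* is the number of criteria on which $x$ and $y$ differ.

**Ordinal model.** Every DM satisfies $u(1,\dots,1)=1$ and
$$\frac1{\Lambda n}\le\frac{u_i(t)-u_i(s)}{t-s}\le\frac\Lambda n\qquad(s<t).$$
She answers $\operatorname{sgn}(u(x)-u(y))$. Queries of all widths are allowed. Anonymous matching queries carry the same information, if a DM who finds no matching level says which alternative is better. Indeed, the matching level $y_i$ is at most $t$ exactly when $y$, with $y_i=t$, is weakly preferred to $x$.

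**Priced model.** Weights $w_i>0$ are given, and every DM satisfies $u_i(1)\le w_i$. The value of $x$ at price $p$ is $u(x)-p$. She answers $u(x)-u(y)$, the surcharge on $x$ that makes her indifferent. Queries have width at most $r$.

Two populations are *indistinguishable* if every allowed query has the same answer distribution under both.

A *menu* is a list $x^1,\dots,x^K$ of alternatives, and we put $x^0=(0,\dots,0)$. Table 1 gives the associated notation.

| Description | Notation |
|---|---|
| Populations | $\mu,\nu$ |
| Contribution of criterion $i$ | $a_i=(u_i(x_i^1),\dots,u_i(x_i^K))$ |
| Values on the menu | $U=\sum_ia_i$ |
| Maximum norm of a vector | $\lvert b\rvert$ |
| Imaginary unit | $\mathrm i$ |

*Table 1: Notation summary.*

The Wasserstein distance $\mathcal W(\mu,\nu)$ is the least value of $\mathbb E|U-U'|$ over couplings of the two laws of $U$. By Kantorovich duality,
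$$\mathcal W(\mu,\nu)=\sup_{f\ 1\text{-Lipschitz}}\big|\mathbb E_\mu f(U)-\mathbb E_\nu f(U)\big|.$$
The ambiguity is the supremum of $\mathcal W(\mu,\nu)$ over menus of size $K$ and indistinguishable pairs $\mu,\nu$.

Since $U$ is bounded, we may take $f$ bounded. When $U\in[0,1]^K$, we may also assume that $|f|\le1$ and that $f$ is supported in $[-1,2]^K$. To arrange this, subtract $f(0)$ and clamp $f$ between $\pm(1-\operatorname{dist}(\cdot,[0,1]^K))_+$.

A function of the DM is *observable* if it has the same expectation under any two indistinguishable populations. If each $f(U)$ is within $\varepsilon$ of an observable, uniformly over DMs, then the ambiguity is at most $2\varepsilon$.

**Example 2** (Ex. 1 cont.). For $j=1,2,3$, let $t_j=(2j-1)/6$. Given $\beta_i\in[-1,1]^3$, consider the customer with
$$u_i(t)=w_i\Big(t+\frac12\sum_{j=1}^3\beta_{ij}\big(\tfrac16-|t-t_j|\big)_+\Big).\tag{1}$$
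These marginals are piecewise linear, with slopes in $[w_i/2,3w_i/2]$. They belong to the priced model, and to the ordinal model when $w_i=1/n$ and $\Lambda\geq 2$. The three bumps do not overlap, which gives the following property.

> $(\ast)$ For each query and each $i$, the difference $u(x)-u(y)$ ignores at least one of $\beta_{i1},\beta_{i2},\beta_{i3}$.

Take $\beta_i=0$ for $i>1$. Let $\beta_1$ be uniform either on the four sign vectors with product $1$, or on the four with product $-1$. Any two of the signs are uniform in both cases. These two disjoint populations are therefore indistinguishable.

**Example 3** (Ex. 1 cont.). At prices $p$, the surplus $f_p(U)=\max(0,\max_j(U_j-p_j))$ is 1-Lipschitz. So $\mathcal W(\mu,\nu)\le\varepsilon$ gives the mean surplus within $\varepsilon$ at all prices. Now raise $p_j$ by $t$. A customer's loss lies in $[0,t]$. It equals $t$ if she still buys $j$, and it is zero if she was not buying $j$. Hence market shares satisfy
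$$\text{share}_j^\nu(p)\ge\text{share}_j^\mu(p+te_j)-2\varepsilon/t.$$

## 4 Play Patterns

### 4.1 Obtaining Low-Order Moments

**Lemma 1.** *In the priced model, let $I$ be a set of at most $r$ criteria, and let each $P_i$ be a polynomial of degree at most $2$. Then $\prod_{i\in I}P_i(a_i)$ is observable.*

*Proof.* Put $a_{i0}=0$, and call $\Delta=a_{ij}-a_{ik}$, for $0\le j,k\le K$, a difference on criterion $i$. The polynomials of degree at most $2$ in $a_i$ are spanned by $1$, the differences and their squares.

Choose one difference $\Delta_i$ for each $i\in I$. Their sum is the answer to a query of width at most $r$, so $\prod_i e^{\mathrm i\xi\Delta_i}$ is observable. Since $0$ and $-\Delta_i$ are also differences, multilinearity lets us replace each factor by any of
$$1,\qquad \sin(\xi\Delta_i)/\xi,\qquad 2(1-\cos\xi\Delta_i)/\xi^2.$$
Let $\xi\to0$ and use dominated convergence. ∎

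### 4.2 Obtaining Local Trade-offs

**Lemma 2.** *Let $\mu,\nu$ be indistinguishable in the ordinal model. For almost every $t\in[0,1]^n$, the vector $g=\nabla u(t)/u_1'(t_1)$ has the same law under $\mu$ and $\nu$.*

*Proof.* The marginals are Lipschitz. By Fubini's theorem, for almost every interior $t$, the DM is almost surely differentiable at $t$ under both populations.

Fix $v_2,\dots,v_n$. For all but countably many $v_1$, the event $g\cdot v=0$ is null under both populations. For such $v$, the share preferring $t+\varepsilon v$ to $t$ tends to $\mathbb P(g\cdot v>0)$ as $\varepsilon\downarrow0$. Since $g_1=1$, this determines the law of $\sum_{i\ge2}g_iv_i$. By the Cramér–Wold theorem, the laws of all these linear forms determine the law of $g$. ∎

### 4.3 Obtaining a Stable Second-Order Pattern

When only signs are observed, we cannot choose the frequency $\xi$ as in Lemma 1. We need a combination of queries that is accurate at low frequencies and stays bounded at all others. From now on, $C$ and $c$ denote positive constants depending only on $K$ and $\Lambda$, unless stated otherwise.

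Let $d\in\{K,K+1\}$, $\rho=1/(4d+4)$ and $\mathcal T=\{\tau\in\mathbb R^d:\|\tau\|_1\le\rho\}$. For $\tau\in\mathcal T$ and $\alpha\in\mathbb R^d$, put $\tau_0=-\sum_{j\ge1}\tau_j$ and $\alpha_0=0$, and define
$$Z=\sum_{j=0}^d\tau_je^{\mathrm i\alpha_j},\qquad Z_0=\frac1{d+1}\sum_{j=0}^de^{\mathrm i\alpha_j},\qquad v(\alpha)=1-|Z_0|^2,$$
$$\varphi_z(\tau,\alpha)=1+\mathrm i\operatorname{Im}(Z\overline{Z_0})-\tfrac12|Z|^2-z\,v(\alpha).$$

**Lemma 3.** *The following hold for all $\tau\in\mathcal T$.*

*(i) We have $\varphi_z=\sum_{j,k=0}^dc_{jk}(\tau,z)e^{\mathrm i(\alpha_j-\alpha_k)}$, where the $c_{jk}$ are polynomials with sum $1$. They are nonnegative for $z\in[\frac12,1]$.*

*(ii) For all $\alpha$, $|\varphi_0(\tau,\alpha)|\le1$.*

*(iii) We have $\varphi_0(0,\alpha)=1$, $\varphi_0(\tau,-\alpha)=\varphi_0(-\tau,\alpha)$ and $|\varphi_0-1|\le C|\alpha|$.*

*(iv) For $|\alpha|\le1$, the function $e^{-\mathrm i\tau\cdot\alpha}\varphi_0-1$ and each of its derivatives in $\tau$ are $O(|\alpha|^3)$, uniformly on $\mathcal T$.*

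*Proof.* (i) Collect all constant terms in $c_{00}$. For $j\ne k$, expansion gives
$$c_{jk}=\frac{\tau_j-\tau_k}{2(d+1)}-\frac{\tau_j\tau_k}2+\frac z{(d+1)^2}.$$
This is nonnegative for $z\ge\frac12$, because every $|\tau_j|\le\rho$. These coefficients sum to $\frac12\sum_{j=0}^d\tau_j^2+zd/(d+1)$, which is at most $1$ for $z\le1$. As $\varphi_z(\tau,0)=1$, the coefficient $c_{00}$ completes the sum to $1$.

(ii) We have $Z=\sum_j\tau_j(e^{\mathrm i\alpha_j}-Z_0)$. The Cauchy–Schwarz inequality gives $|Z|^2\le2\rho^2(d+1)v\le v$. Therefore
$$|\varphi_0|^2\le(1-\tfrac12|Z|^2)^2+|Z|^2(1-v)=1-|Z|^2\big(v-\tfrac14|Z|^2\big)\le1.$$

(iii) This follows from the definitions and from $|Z|\le\min(1,|\alpha|)$.

(iv) As a function of $\alpha$, $\operatorname{Im}(Z\overline{Z_0})$ is odd with linear term $\tau\cdot\alpha$, and $|Z|^2$ is even with quadratic term $(\tau\cdot\alpha)^2$. So $\varphi_0$ and $e^{\mathrm i\tau\cdot\alpha}$ agree to second order at $\alpha=0$, for every $\tau$. Differentiate in $\tau$ and apply Taylor's formula in $\alpha$. ∎

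**Exploiting the pattern.** For a menu of size $d$, part (i) gives
$$\prod_i\varphi_z(\tau,\xi a_i)=\sum_{(j_i,k_i)_i}\Big(\prod_ic_{j_ik_i}(\tau,z)\Big)e^{\mathrm i\xi(u(x)-u(y))},\qquad x_i=x_i^{j_i},\quad y_i=x_i^{k_i}.\tag{2}$$
The coefficients depend on neither $u$ nor $\xi$. For $z\in[\frac12,1]$ they form a probability distribution on queries.

## 5 Propagation Patterns

We now combine the criteria to approximate $f(U)$. In both patterns, the errors of the individual criteria accumulate at third order.

### 5.1 Approximation with low-order moments

**Lemma 4.** *In the priced model, let $\eta=\|w\|_3+9\|w\|_1/r$. For every bounded 1-Lipschitz $f$, some observable is uniformly within $4K^{3/2}\eta$ of $f(U)$.*

*Proof.* Let $g(s)=\sqrt2\cos\pi s$ on $[-\frac12,\frac12]$, and $g=0$ elsewhere. The probability density $|\hat g|^2/2\pi$ has second moment $\pi^2$, and its Fourier transform is supported in $[-1,1]$. Let $T$ have $K$ independent coordinates with this density. Put $F(b)=\mathbb Ef(b+K\eta T)$. Then $F$ is 1-Lipschitz and
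$$\|F-f\|_\infty\le\pi K^{3/2}\eta.$$

We work with the supremum norm on the space of bounded functions whose spectrum lies in $[-1/(K\eta),1/(K\eta)]^K$. This space contains $F$. Bernstein's inequality [3] states that $\|h'\|_\infty\le\Omega\|h\|_\infty$ for a bounded function $h$ on $\mathbb R$ with spectrum in $[-\Omega,\Omega]$. Put $\varepsilon_i=w_i/\eta$. The commuting operators $D_i=a_i\cdot\nabla$ then satisfy $\|D_i\|\le\varepsilon_i$. The Lipschitz property and the choice of $\eta$ give
$$\|D_iF\|\le\eta\varepsilon_i,\qquad\sum_i\varepsilon_i^3\le1,\qquad\sum_i\varepsilon_i\le r/9.$$

Write $e^{tD_i}$ for translation by $ta_i$, which is an isometry. Put $Q_i=D_i+D_i^2/2$ and
$$R_i=e^{-D_i}(1+Q_i)-1=-\frac12\int_0^1t^2D_i^3e^{-tD_i}\,dt.$$
Then $\|R_i\|\le\varepsilon_i^3/6$ and $\|R_iF\|\le\eta\varepsilon_i^3/6$. Since $\prod_i(1+Q_i)F(0)=\prod_i(1+R_i)F(U)$, expanding the second product gives
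$$\Big|\prod_i(1+Q_i)F(0)-F(U)\Big|\le\eta(e^{1/6}-1)\le\eta/5.$$

Now expand the first product as $\sum_I(\prod_{i\in I}Q_i)F(0)$. We have $\|Q_i\|\le\frac32\varepsilon_i$ and $\|Q_iF\|\le\frac32\eta\varepsilon_i$. The terms with $|I|>r$ therefore total at most
$$\eta\sum_{k>r}\frac{(r/6)^k}{k!}\le\eta\sum_{k\ge2}(e/6)^k\le\eta/2.$$
Each remaining term is a polynomial of degree at most $2$ in each of at most $r$ vectors $a_i$. Its coefficients do not depend on the DM, so it is observable by Lemma 1. The three errors total at most $4K^{3/2}\eta$. ∎

### 5.2 Approximation with the stable pattern

Fix a smooth even function $\psi$, supported in $\mathcal T$, with $\psi(0)=1$. Let $\Gamma$ be a compactly supported Lipschitz function on $\mathbb R^d$, with $\hat\Gamma(\tau)=\int\Gamma(b)e^{-\mathrm i\tau\cdot b}db$. For a finite family $\boldsymbol\alpha=(\alpha^i)$ of vectors in $\mathbb R^d$, define
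$$L_\Gamma(\boldsymbol\alpha)=(2\pi)^{-d}\int\hat\Gamma(\tau)\psi(\tau)\prod_i\varphi_0(\tau,\alpha^i)\,d\tau,\qquad Y=\sum_i\alpha^i,\qquad\lambda=\sum_i|\alpha^i|^3.$$

**Lemma 5.**

*(a) We always have $|L_\Gamma|\le C\|\Gamma\|_1$. If $\Gamma$ is odd, then $L_\Gamma$ is odd and $|L_\Gamma|\le C\|\Gamma\|_1\sum_i|\alpha^i|$.*

*(b) If all $|\alpha^i|\le1$, then $|L_\Gamma-\Gamma(Y)|\le C(1+\lambda)^{d+1}\operatorname{Lip}(\Gamma)$.*

*(c) If all $|\alpha^i|\le1$ and $\Gamma$ vanishes within distance $R$ of $Y$, then $|L_\Gamma|\le C_q\|\Gamma\|_1\big((1+\lambda)/R\big)^q$ for every integer $q\geq 1$.*

*Proof.* Part (a) follows from Lemma 3(ii) and (iii). For its last bound, use $L_\Gamma(\boldsymbol 0)=0$ and $|\prod_i\varphi_0-1|\le\sum_i|\varphi_0-1|$.

For the other parts, let $m(\tau)=\prod_ie^{-\mathrm i\tau\cdot\alpha^i}\varphi_0(\tau,\alpha^i)$. Then
$$L_\Gamma=\int\Gamma(Y+b)k(b)\,db,\qquad k(b)=(2\pi)^{-d}\int\psi(\tau)m(\tau)e^{-\mathrm i\tau\cdot b}d\tau.$$
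Each factor of $m$ has modulus at most $1$, and each differentiated factor is $O(|\alpha^i|^3)$. By Leibniz's rule, the derivatives of $\psi m$ of order $q$ are bounded by $C_q(1+\lambda)^q$. Integration by parts gives
$$|k(b)|\le C_q\min\Big(1,\big((1+\lambda)/|b|\big)^q\Big).$$
This proves (c). Taking $q=d+2$ gives $\int|b||k(b)|\,db\le C(1+\lambda)^{d+1}$. Together with $\int k=\psi(0)m(0)=1$, this proves (b). ∎

## 6 General Elicitation Procedure

Lemma 4 gives $A_{\rm pr}\le8K^{3/2}\eta$, which is the upper bound in Theorem 2. We turn to the other three upper bounds.

### 6.1 Elicitation from comparisons, for a large menu

Let $T$ be uniform on $[0,1]^n$ and independent of the DM. Put
$$\tilde u(x)=\sum_iu_i'(T_i)\mathbf 1[T_i\le x_i],\qquad\hat u(x)=\frac{\tilde u(x)}{\tilde u(1,\dots,1)}.$$
The function $\hat u$ depends only on $T$ and $\nabla u(T)/u_1'(T_1)$. By Lemma 2, its values on the menu have the same law under indistinguishable populations.

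For fixed $u$, the variable $\tilde u(x)$ has mean $u(x)$ and is a sum of independent terms in $[0,\Lambda/n]$. By Hoeffding's lemma, it is sub-Gaussian with parameter $\Lambda/(2\sqrt n)$. Since $0\le\hat u\le1$,
$$|\hat u(x)-u(x)|\le|\tilde u(x)-u(x)|+|\tilde u(1,\dots,1)-1|.$$
The sub-Gaussian maximal inequality gives $\mathbb E\max_j|\hat u(x^j)-u(x^j)|\le\Lambda\sqrt{2\log(2K)/n}$. Applying this to both populations proves the upper bound in Theorem 1(b). ∎

### 6.2 Elicitation from comparisons, for a fixed menu

We prove the upper bound in Theorem 1(a). As $\mathcal W\le1$, we may assume that $n$ is large.

A sign mixes all frequencies $\xi$. We use the best alternative, whose value is $1$ for every DM, to select frequencies near $H=n^{2/3}$. A few criteria are set aside and given random levels, which suppresses the very high frequencies.

**Initialization.** Let $d=K+1$ and append $x^d=(1,\dots,1)$ to the menu, so that now $a_i\in\mathbb R^d$. We keep $U$ for the values of the original menu. Choose disjoint sets $I_1,I_2$ of $s=\lceil n^{1/3}\rceil$ criteria each, and let $J$ contain the others. Put
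$$V=\sum_{i\in J}a_i,\qquad U^*=(V_1,\dots,V_K)/V_d.$$
We have $1-V_d\le2s\Lambda/n\le\frac12$. Both $U_j$ and $U_j^*$ lie in $[V_j,V_j+1-V_d]$, so $|U^*-U|\le C/H$.

Let $f$ be 1-Lipschitz, with $|f|\le1$ and support in $[-1,2]^K$. Fix a Lipschitz function $\chi$, supported in $[1,2]$, with $\int\chi(t)\,dt/t=1$. Define
$$\Gamma(b)=\operatorname{sgn}(b_d)\,\chi(|b_d|/H)\,f(b_1/b_d,\dots,b_K/b_d).$$
This function is odd, with $\operatorname{Lip}(\Gamma)\le C/H$ and $\|\Gamma\|_1\le CH^d\leq Cn^d$. Moreover,
$$\int_{H/2}^{8H}\Gamma(\xi V)\frac{d\xi}\xi=f(U^*).\tag{3}$$

**Damping.** For independent uniform $T,T'\in[0,1]$, let
$$\vartheta_i(\xi)=\mathbb E_{T,T'}\,e^{\mathrm i\xi(u_i(T)-u_i(T'))},\qquad\Theta_\ell=\prod_{i\in I_\ell}\vartheta_i,\qquad\Theta=\Theta_1+\Theta_2-\Theta_1\Theta_2.$$
These functions are even and take values in $[0,1]$. For $|\xi|\le8H$ we have $1-\Theta_\ell\le s\xi^2\Lambda^2/n^2\le Cn^{-1/3}$. Hence
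$$1-\Theta(\xi)=(1-\Theta_1)(1-\Theta_2)\le C/H\qquad(|\xi|\le8H).\tag{4}$$
Appendix A derives from the lower bound on the slopes that
$$\int_{n^{9/10}}^\infty\Theta(\xi)\,d\xi\le Cn\exp(-cn^{2/15}).\tag{5}$$

**The observable.** Put
$$\Psi_u(\xi)=\Theta(\xi)\,L_\Gamma\big((\xi a_i)_{i\in J}\big).$$
By (2) and the definition of $\Theta$, there is a finite complex measure $\sigma$ on queries, independent of $u$ and $\xi$, such that $\Psi_u(\xi)=\int e^{\mathrm i\xi(u(x)-u(y))}d\sigma$. By Lemma 5(a), $\Psi_u$ is odd, so only the sine part remains.

The integrals $\int_0^R\sin(\xi t)\,d\xi/\xi$ are uniformly bounded and tend to $\frac\pi2\operatorname{sgn}t$. Therefore
$$h(u):=\int_0^\infty\Psi_u(\xi)\frac{d\xi}\xi=\frac{\mathrm i\pi}2\int\operatorname{sgn}(u(x)-u(y))\,d\sigma.$$
By Fubini's theorem, $h$ is observable.

**Its accuracy.** We split the integral into four ranges. For $\xi\le n^{9/10}$, Lemma 5 applies with $|\xi a_i|\le1$, $Y=\xi V$ and $\lambda\le C\xi^3/n^2$.

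1. Let $\xi\le n^{-d-1}$. Lemma 5(a) gives $|\Psi_u(\xi)|\le Cn^d\xi$. The contribution is $O(1/n)$.

2. Let $H/2\le\xi\le8H$. Here $\lambda\le C$. Lemma 5(b) and (4) give $|\Psi_u(\xi)-\Gamma(\xi V)|\le C/H$. By (3), the contribution is $f(U^*)+O(1/H)$.

3. Let $n^{-d-1}\le\xi\le H/2$ or $8H\le\xi\le n^{9/10}$. The support of $\Gamma$ lies in $\{H\le|b_d|\le2H\}$. Its distance $R$ from $\xi V$ is at least $H/2$ in the first case and at least $\xi/4$ in the second. In both cases $(1+\lambda)/R\le Cn^{-1/5}$. Lemma 5(c) with $q=5(d+2)$ gives $|\Psi_u|\le Cn^{-2}$. The contribution is $O(n^{-2}\log n)$.

4. Let $\xi\ge n^{9/10}$. Lemma 5(a) gives $|\Psi_u|\le Cn^d\Theta$. By (5), the contribution is $O(1/n)$.

Thus $|h(u)-f(U)|\le Cn^{-2/3}$ for every DM. ∎

### 6.3 Elicitation from finitely many noisy answers

In the game of Theorem 3, the Eliciter knows the menu and may choose queries adaptively. Each answer is independently selected for corruption with probability $\delta$. The Adversary, who knows the population and the query, then chooses its replacement. The Eliciter outputs a law on $\mathbb R^K$, and her loss is its Wasserstein distance from the law of $U$.

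We use the two-constants theorem [15] in the following form. There is an absolute $\gamma\in(0,1)$ such that every polynomial $g$ with $|g|\le m_1$ on $[\frac12,1]$ and $|g|\le m_2$ on $\{|z|\le2\}$ satisfies $|g(0)|\le m_1^\gamma m_2^{1-\gamma}$. Here $\gamma$ is the harmonic measure at $0$ of the segment in the slit disc.

Rescale so that $\|w\|_1=1$, and take $d=K$. Put
$$\eta=N^{-1/(3K+10)},\qquad\xi=\min\Big(\frac1{\|w\|_3},\frac{\sqrt{(\gamma/2)\log(1/\eta)}}{\|w\|_2}\Big),\qquad G_\mu(\tau,z)=\mathbb E_\mu\prod_i\varphi_z(\tau,\xi a_i).$$
Hölder's inequality gives $\xi\le n^{2/3}$.

On $\mathcal T\times[\frac12,1]$ each factor has modulus at most $1$, so $G_\mu$ is $Cn$-Lipschitz there. Choose an $\eta/(Cn)$-net of this set, with $P\le(C'n/\eta)^{K+1}$ points. If $C_K$ is large enough, the assumption $N\ge(2n)^{C_K}$ ensures that
$$P\le\eta^{-K-2},\qquad \eta^{\gamma/2}\le(2n)^{-K-1}.$$

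> **Algorithm 1.**
> 1. For each point of the net, draw $\lfloor M/P\rfloor$ queries from the distribution in (2).
> 2. At each point, average $\exp(\mathrm i\xi\cdot\text{answer})$ over these queries.
> 3. Choose a population $\nu$ of the priced model such that $G_\nu$ is within $2\eta$ of all these averages. If there is none, choose any $\nu$. Output the law of $U$ under $\nu$.

To make the last step measurable, take the first suitable member of a countable family of populations whose values on the net are dense.

Each average has expected error at most $\sqrt{2P/N}+2\delta\le4\sqrt{P/N}$. By Markov's inequality, some error exceeds $\eta$ with probability at most $4P^{3/2}N^{-1/2}/\eta\le4\eta$. That event adds at most $4\eta\le4\|w\|_3$ to the expected loss.

Otherwise, $|G_\mu-G_\nu|\le5\eta$ on all of $\mathcal T\times[\frac12,1]$. We have
$$v(\xi a_i)=(d+1)^{-2}\sum_{j,k}\big(1-\cos\xi(a_{ij}-a_{ik})\big)\le\xi^2w_i^2/2.$$
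By Lemma 3(ii), both $|G_\mu|$ and $|G_\nu|$ are thus at most $\exp(\xi^2\|w\|_2^2)\le\eta^{-\gamma/2}$ for complex $|z|\le2$. The two-constants theorem gives
$$|G_\mu(\tau,0)-G_\nu(\tau,0)|\le5\eta^{\gamma/2}\qquad(\tau\in\mathcal T).$$

Apply Lemma 5(b) to $\Gamma(b)=f(b/\xi)$ and $\alpha^i=\xi a_i$. Here $\lambda\le1$, $\operatorname{Lip}(\Gamma)\le1/\xi$ and $\|\Gamma\|_1\le(3\xi)^K$. Hence
$$|\mathbb E_\mu f(U)-\mathbb E_\nu f(U)|\le C/\xi+C\xi^K\eta^{\gamma/2}\le C'/\xi.$$
This is the upper bound in Theorem 3. ∎

## 7 Strategies for the Adversary

All lower bounds use finite populations of DMs of the form (1). Except in Appendix B, the menu is $x^j=(t_j,\dots,t_j)$ for $j=1,2,3$, with repetitions if $K>3$. Then
$$U_j=t_j\|w\|_1+\frac1{12}\sum_iw_i\beta_{ij}.$$
For $\theta>0$, put $\theta_i=\theta w_i$, $s_i=\beta_{i1}+\beta_{i2}+\beta_{i3}$ and $S=\sum_i\theta_is_i$. Both $\cos S$ and $\sin S$ are $36\theta$-Lipschitz functions of $U$.

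### 7.1 Aligning the third-order terms

Take $\theta=1/\|w\|_3$, so that $\sum_i\theta_i^3=1$. For $\beta_i\in\{\pm1\}^3$, let $p_i=\beta_{i1}\beta_{i2}\beta_{i3}$. Define nonnegative weights $\pi_{i,\omega}$ and a complex measure $\sigma$ on sign patterns by
$$\pi_{i,\omega}(\beta_i)=\frac{1+p_i\sin(\omega-\theta_is_i)}8,\qquad\sigma(\beta)=e^{\mathrm iS}\int_0^{2\pi}e^{-\mathrm i\omega}\prod_i\pi_{i,\omega}(\beta_i)\frac{d\omega}{2\pi}.$$

*No query detects $\sigma$.* We have
$$8e^{\mathrm i\theta_is_i}\pi_{i,\omega}=e^{\mathrm i\theta_is_i}+\frac{p_i}{2\mathrm i}e^{\mathrm i\omega}-\frac{p_i}{2\mathrm i}e^{2\mathrm i\theta_is_i}e^{-\mathrm i\omega}.$$
Fix a query. For each $i$, sum over one sign that the query ignores, which exists by $(\ast)$. The middle term disappears. The product over $i$ becomes a polynomial in $e^{-\mathrm i\omega}$, whose integral against $e^{-\mathrm i\omega}$ is zero. So the image of $\sigma$ under $u(x)-u(y)$ is the zero measure. In particular, $\sigma$ has total mass zero.

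*The menu detects $\sigma$.* The average of $p_ie^{-\mathrm i\theta_is_i}$ over the eight sign vectors is $\mathrm i\sin^3\theta_i$. So $\pi_{i,\omega}$ has mass $1+\varepsilon_i\cos\omega$, where $\varepsilon_i=\sin^3\theta_i$. Since $\theta_i\le1$, we have $0.59\le\sin^31\le\sum_i\varepsilon_i\le1$. Hence $\sum_\beta|\sigma(\beta)|\le e$, and
$$\sum_\beta\sigma(\beta)e^{-\mathrm iS}=\int_0^{2\pi}\cos\omega\prod_i(1+\varepsilon_i\cos\omega)\frac{d\omega}{2\pi}\ge\frac12\sum_i\varepsilon_i\ge0.29.$$
The first inequality holds because every power of $\cos\omega$ has a nonnegative integral.

It follows that $\sum\operatorname{Re}\sigma\cdot\cos S$ or $\sum\operatorname{Im}\sigma\cdot\sin S$ is at least $0.145$. The corresponding real measure has positive and negative parts of equal mass, at most $e/2$. Normalize these parts to populations $\mu$ and $\nu$. They are indistinguishable at every width, and their means of $\cos S$ or $\sin S$ differ by at least $0.29/e>1/10$. Thus
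$$\mathcal W(\mu,\nu)\ge\|w\|_3/360.\tag{6}$$
Taking $w_i=1/n$ completes the proof of Theorem 1(a). ∎

### 7.2 Hiding from narrow queries

Divide the criteria into $r+1$ groups, placing each in turn in the currently lightest group. Let $m_g$ be the total weight of group $g$. Then
$$m:=\min_gm_g\ge\|w\|_1/(r+1)-\|w\|_\infty.$$
Suppose $m>0$. Given signs $\epsilon_1,\dots,\epsilon_{r+1}$, put $\beta_i=(\epsilon_gm/m_g,0,0)$ for $i$ in group $g$. Let $\mu$ be uniform on the sign vectors with product $1$, and $\nu$ on those with product $-1$.

A query of width at most $r$ meets at most $r$ groups, and any $r$ signs are uniform under both populations. So $\mu$ and $\nu$ are indistinguishable. On the other hand, $U_1$ equals a constant plus $\frac m{12}\sum_g\epsilon_g$. Its possible values under $\mu$ and $\nu$ are at least $m/6$ apart. Hence, whether or not $m>0$,
$$6A_{\rm pr}\ge\|w\|_1/(r+1)-\|w\|_3.$$
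By (6), $\|w\|_3\le360A_{\rm pr}$, and therefore $\|w\|_1/r\le732A_{\rm pr}$. This completes the proof of Theorem 2. ∎

With $r=2$ and $w_i=1/n$, the construction also lies in the ordinal model. The two-criteria queries of [1] thus leave an ambiguity of at least $1/18-1/(6n)$, already with four DMs. The queries must widen with $n$ for the ambiguity to vanish.

### 7.3 Hiding behind noise

By (6), every Eliciter has worst-case expected loss at least $\|w\|_3/720$. Let $\theta=\sqrt{2\log(2N)}/\|w\|_2$. It remains to prove a lower bound of order $1/\theta$. If some $\theta_i>\pi/4$, then $\|w\|_3>\pi/(4\theta)$ and we are done.

Otherwise, let $\mu_\pm$ have density $1\pm\sin S$ with respect to the uniform law on sign patterns. These are probability laws because $S$ is odd. Averaging $e^{\mathrm iS}$ over one ignored sign per criterion leaves a number of modulus
$$\prod_i\cos\theta_i\le\exp(-\theta^2\|w\|_2^2/2)=1/(2N).$$
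So, for each query, the two answer laws $P_+,P_-$ are within $1/(2N)$ in total variation. Meanwhile,
$$\mathbb E_{\mu_+}\sin S-\mathbb E_{\mu_-}\sin S=1-\prod_i\cos^3(2\theta_i)\ge\tfrac12,$$
which gives $\mathcal W(\mu_+,\mu_-)\ge1/(72\theta)$.

If $N=M$, couple the answers one query at a time. The two transcripts coincide with probability at least $\frac12$, even for an adaptive Eliciter.

If $N=1/\delta$, the measure $(1-\delta)\max(P_+,P_-)$ has mass at most $1$. Complete it to a probability law. The Adversary can produce this answer law from either population, so the transcripts have the same law.

In both cases, the triangle inequality gives an expected loss of at least $\mathcal W(\mu_+,\mu_-)/4$ under one of the two populations. This completes the proof of Theorem 3. ∎

The lower bound in Theorem 1(b) is proved in Appendix B.

## Conclusion

Anonymous pairwise information does not identify a general population of additive DMs. In the two models studied here, it identifies the joint distribution of values on a menu up to an error that vanishes as the weights become small and the queries become wide. With equal weights and a fixed menu of at least three alternatives, the limit of accuracy is of order $n^{-2/3}$. In the priced model, polynomially many respondents achieve $(n\log n)^{-1/2}$, while reaching the limit takes $\exp(\Theta(n^{1/3}))$ of them.

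These results concern information. The constants are not optimized for small $n$, and we make no claim about running time.

Three questions remain open. First, can the lower bound on the slopes be removed from Theorem 1(a)? Our proof needs it on only $2\lceil n^{1/3}\rceil$ criteria. Second, what is the order of the ambiguity when $K$ grows but stays below $n^2$? Third, does Theorem 3 have a counterpart without a price?

## Appendix A. Details for Equation (5)

The variable $u_i(T)$ has a density bounded by $\Lambda n$, and $\vartheta_i$ is the squared modulus of its characteristic function. Plancherel's theorem gives $\int\vartheta_i\le2\pi\Lambda n$.

The difference $X=u_i(T)-u_i(T')$ also has density at most $\Lambda n$, and $|X|\le\Lambda/n$. For $0<\varepsilon\le1$ and $\xi\ge n^{9/10}$,
$$\mathbb P\big(\operatorname{dist}(\xi X,2\pi\mathbb Z)\le\varepsilon\big)\le\Lambda n\Big(\frac{\xi\Lambda}{\pi n}+2\Big)\frac{2\varepsilon}\xi\le C\varepsilon n^{1/10}.$$
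Choose $\varepsilon$ to be a small multiple of $n^{-1/10}$, so that this probability is at most $\frac12$. Then
$$1-\vartheta_i(\xi)=\mathbb E(1-\cos\xi X)\ge\tfrac12(1-\cos\varepsilon)\ge cn^{-1/5}.$$
Apply this bound to $s-1$ factors of $\Theta_\ell$ and integrate the remaining factor. Since $\Theta\le\Theta_1+\Theta_2$ and $s\ge n^{1/3}$, we obtain (5). ∎

## Appendix B. The lower bound for large menus

Let $n^2\le K\le2^n$ and $w_i=1/n$. If $K<e^{16}$, then $n$ is bounded and (6) suffices. Otherwise put $B=\lfloor(\log K)/16\rfloor$, so that $1\le B\le n$ and $B\geq(\log K)/32$.

Under $\mu$, let the $\beta_i$ be independent and uniform on the sign vectors with product $1$. Under $\nu$, use product $-1$. By $(\ast)$, these populations are indistinguishable. We construct a menu that separates every DM of $\mu$ from every DM of $\nu$.

Fix such DMs $u,u'$, and let $\Delta=6n(u-u')$. On $\{0,t_1,t_2,t_3\}$, each marginal $\Delta_i$ is nonconstant with values in $\{0,\pm1\}$. Draw all coordinates of $x$ and $y$ independently and uniformly from these four levels. The variables $\Delta_i(x_i)-\Delta_i(y_i)$ are independent, symmetric and bounded by $2$, and each has variance at least $3/8$.

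Split the criteria into $B$ blocks of size at least $n/(2B)$. If a block sum has variance $\varsigma^2$, its fourth moment is at most $3\varsigma^4+4\varsigma^2\le14\varsigma^4$. By the Paley–Zygmund inequality and symmetry, the block sum is at least $\varsigma/2$ with probability at least $1/50$. Hence
$$\mathbb P\big(\Delta(x)-\Delta(y)\ge\sqrt{nB}/5\big)\ge50^{-B}\ge K^{-1/4}.$$

Form the menu from $\lfloor K/2\rfloor$ independent pairs $(x,y)$, repeating one alternative if $K$ is odd. Since $\lfloor K/2\rfloor K^{-1/4}\ge3n$, the probability that no pair satisfies this inequality is at most $e^{-3n}$. There are $16^n<e^{3n}$ choices of $(u,u')$, so some menu works for all of them. On that menu,
$$\max_j|u(x^j)-u'(x^j)|\ge\frac1{60}\sqrt{B/n}$$
for every $u$ and $u'$. The same bound holds for $\mathcal W(\mu,\nu)$, which completes the proof of Theorem 1(b). ∎
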